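# A Sharp Convergence Condition of the Modulus-Based Jacobi Method for Horizontal LCP of $H_+$-Matrices without Entrywise Domination

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Li and Wu (Mathematics, 11 (2023) 1842) for the horizontal linear complementarity problem (HLCP) requires the off-diagonal entries of one $H_+$-matrix to dominate those of the other. We ask how small the two Jacobi spectral radii must be if the off-diagonal parts are unrelated. For symmetric matrices with proportional diagonals whose absolute Jacobi matrices have spectral radii at most $\alpha$, the threshold is $4/5$. For fixed $\alpha<4/5$, the solution is unique and computable in polynomial time, and the modulus-based Jacobi method with the standard parameter has worst-case convergence factor exactly $5\alpha/4$. At $\alpha=4/5$ uniqueness can fail, and for $\alpha>4/5$ deciding solvability is NP-complete. These results follow from a condition that allows unequal radii, non-proportional diagonals, nonsymmetric matrices and an interval of diagonal parameter matrices, and that is best possible in terms of the quantities it uses.

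**Keywords:** horizontal linear complementarity problem; $H_+$-matrix; modulus-based Jacobi method; NP-completeness

**MSC:** 65F10; 90C33; 68Q17

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $z,w\in\mathbb R^n$ with
$$Az-Bw=q,\qquad z\ge0,\quad w\ge0,\quad z^Tw=0. \tag{1}$$
It contains the classical LCP [1]. Sznajder and Gowda [2] characterized its unique solvability for all $q$ by the column W-property. Mezzadri and Galligani [3] extended Bai's modulus-based matrix splitting (MMS) method [4] to (1). We set its scalar parameter equal to $2$, which only rescales the iterates, and write $x_\pm=(|x|\pm x)/2$.

**The MMS method [3].** Choose a positive diagonal matrix $\Omega=\mathrm{diag}(\omega_{jj})$ and splittings $A=M_A-N_A$, $B=M_B-N_B$. With $M=M_A+M_B\Omega$ and $N=N_A+N_B\Omega$, iterate
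$$Mx^{(k+1)}=Nx^{(k)}+(B\Omega-A)|x^{(k)}|+2q=Mx^{(k)}-2\big(Ax^{(k)}_+-B\Omega x^{(k)}_--q\big). \tag{2}$$
The formulas $z=x_+$, $w=\Omega x_-$ give a bijection between the fixed points of (2) and the solutions of (1). The *modulus-based Jacobi (MJ) method* takes $M_A=D_A$ and $M_B=D_B$, the diagonal parts of $A$ and $B$.

We use the terminology of [5]. Inequalities, moduli and maxima are entrywise, $\rho$ is the spectral radius, $\|\cdot\|$ is the Euclidean norm, and $e=(1,\dots,1)^T$. The comparison matrix of $A$ is $\langle A\rangle=|D_A|-|A-D_A|$. An $H_+$-matrix has a positive diagonal and a comparison matrix that is a nonsingular M-matrix. The splitting $A=M_A-N_A$ is an H-splitting if $\langle M_A\rangle-|N_A|$ is a nonsingular M-matrix, and it is H-compatible if this matrix equals $\langle A\rangle$.

Building on Zheng and Vong [6], Li and Wu obtained the following result.

**Theorem 1** ([7, Theorem 2]). *Let $A$, $B$ and $M$ be $H_+$-matrices, with an H-splitting of $A$ and an H-compatible splitting of $B$. Suppose that*
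$$|b_{ij}|\omega_{jj}\le|a_{ij}|\quad\text{and}\quad a_{ij}b_{ij}\ge0\qquad(i\ne j). \tag{3}$$
*Then (2) converges if $\Omega\ge D_AD_B^{-1}$. It also converges if*
$$D_B^{-1}\Big(D_A-\tfrac12D^{-1}\big(\langle A\rangle+\langle M_A\rangle-|N_A|\big)D\Big)e<\Omega e<D_AD_B^{-1}e \tag{4}$$
*for a positive diagonal $D$ that makes $\langle M\rangle D$ strictly diagonally dominant.*

Hypothesis (3) is restrictive. It excludes every pair in which $B$ has a nonzero entry where $A$ has none, and it fails for all three parameters tested in [7] (see Example 1). This suggests a question: *how strongly must $A$ and $B$ each be an $H_+$-matrix, if no relation between their off-diagonal parts is assumed?*

To see what earlier work gives, take symmetric matrices with unit diagonal and $\rho(|A-I|),\rho(|B-I|)\le\alpha$. The proof of Theorem 1 rests on the comparison condition
$$M\text{ is an }H_+\text{-matrix},\qquad \rho\big(\langle M\rangle^{-1}(|N|+|B\Omega-A|)\big)<1, \tag{5}$$
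which covers this class only for $\alpha<1/2$. Column diagonal dominance, used for projected methods in [8], covers it for no $\alpha>0$. Both facts are shown in Example 2. Strang's bound for Jordan products [9] makes $AB+BA$ positive definite, and hence gives unique solvability, for $\alpha<1/\sqrt2$. The criteria in [10,11] are conditions on the two matrices jointly.

We show that the exact threshold is $4/5$, and we determine the corresponding boundary for unequal radii and for an interval of parameters $\Omega$. We also show that solvability, which is NP-complete for the general LCP [12], is already NP-complete immediately beyond the uniqueness boundary.

Two ideas in the convergence proof are borrowed. Column dominance for the HLCP comes from [8]. A common positive weight for matrices with independently chosen columns is a standard device for nonnegative matrices; see [13]. What we add is a sharp estimate that produces the weight from separate information on $A$ and $B$, together with the extremal pairs and the hardness result.

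## 2. A Sharp Convergence Condition

Hypothesis (3) cannot simply be deleted. Consider
$$A=\begin{pmatrix}5&-3&-2&0\\-3&5&0&-2\\-2&0&5&0\\0&-2&0&5\end{pmatrix},\qquad B=\begin{pmatrix}5&0&-2&0\\0&5&0&-2\\-2&0&5&-3\\0&-2&-3&5\end{pmatrix}.$$
Both are symmetric M-matrices with Jacobi spectral radius $4/5$. For $q=(2,2,-2,-2)^T$, the vectors $z=(\tau,\tau,0,0)^T$ and $w=(0,0,1-\tau,1-\tau)^T$ solve (1) for every $\tau\in[0,1]$. This pair will turn out to be extremal.

For a matrix $A$ with positive diagonal, put
$$P_A=D_A^{-1/2}|A-D_A|D_A^{-1/2},\qquad H_A=\tfrac12(P_A+P_A^T),\qquad \|x\|_A=\|D_A^{1/2}x\|.$$
Let $\eta_A\in[1,2]$ be the least number $\eta\ge1$ with $P_A\le\eta H_A$. Since $\rho(P_A)\le\rho(H_A)$, the inequality $\rho(H_A)<1$ implies that $A$ is an $H_+$-matrix. If $|A|$ is symmetric, the converse holds, $\eta_A=1$, and $\rho(H_A)=\rho(|I-D_A^{-1}A|)$.

For $0<\alpha,\beta<1$ and $\chi\ge1$, let $\mathcal C(\alpha,\beta,\chi)$ be the class of pairs $(A,B)$, of any order and with positive diagonals, such that
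$$\rho(H_A)\le\alpha,\qquad\rho(H_B)\le\beta,\qquad\eta_A\eta_B\sqrt\kappa\le\chi,\qquad\text{where }\ \kappa=\frac{\max_i a_{ii}/b_{ii}}{\min_i a_{ii}/b_{ii}}.$$
For symmetric matrices with proportional diagonals one can take $\chi=1$. Finally, define
$$g(x)=\begin{cases}x,&0<x\le\frac12,\\[2pt] \frac12\sqrt{\dfrac{x}{1-x}},&\frac12\le x<1,\\[2pt] +\infty,&x\ge1.\end{cases}$$
On $(0,1)$, this function increases continuously from $0$ to $\infty$, and $g(4/5)=1$.

**Theorem 2.** *Let $(A,B)\in\mathcal C(\alpha,\beta,\chi)$ and $s,t\ge1$. Assume that the diagonal matrix $\Omega$ satisfies*
$$s^{-1}D_AD_B^{-1}\le\Omega\le t\,D_AD_B^{-1}, \tag{6}$$
*and that*
$$\chi\,g(s\alpha)\,g(t\beta)<1. \tag{7}$$
*Then (1) has exactly one solution for every $q$, and the MJ method converges from every initial vector to the corresponding fixed point $x^*$. More precisely, if $\lambda\in(0,1)$ and $\chi g(s\alpha/\lambda)g(t\beta/\lambda)<1$, then*
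$$\|x^{(k)}-x^*\|_A\le K\nu^k\|x^{(0)}-x^*\|_A,\qquad\nu=1-\frac{2(1-\lambda)}{1+\max\{s,t\}}, \tag{8}$$
*where $K$ depends only on $\alpha,\beta,\chi,s,t,\lambda$, and not on $n$.*

The proof needs two lemmas. For an index set $S$, the vector $y_S$ agrees with $y$ on $S$ and vanishes elsewhere.

**Lemma 1.** *Let $P\ge0$ and $H=(P+P^T)/2$ satisfy $P\le\eta H$ and $\rho(H)\le\alpha$, where $\eta\ge1$ and $0<\alpha<1$. Let $S,T$ be complementary index sets. If $y,v\ge0$ and $y_i\le(P^Ty+v)_i$ for all $i\in S$, then*
$$\|y_S\|\le\eta\,g(\alpha)\|y_T\|+\frac{2}{1-\alpha}\|v\|.$$

**Proof.** Put $X=\|y_S\|$ and $Y=\eta\|y_T\|$. Multiplying the assumed inequalities by $y_i$ and summing over $S$ gives
$$X^2\le y_S^THy_S+\eta\,y_S^THy_T+X\|v\|.$$
Let $\tau=\min\{\alpha,1/2\}$ and $f=y_S+\tau\eta y_T$. Since $H$ is entrywise nonnegative and $2\tau\le1$,
$$\alpha(X^2+\tau^2Y^2)\ge f^THf\ge2\tau\big(y_S^THy_S+\eta\,y_S^THy_T\big)\ge2\tau\big(X^2-X\|v\|\big).$$
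For either value of $\tau$ we have
$$2\tau-\alpha>0,\qquad\frac{\alpha\tau^2}{2\tau-\alpha}=g(\alpha)^2,\qquad\frac{2\tau}{2\tau-\alpha}\le\frac2{1-\alpha}.$$
Thus $X^2\le g(\alpha)^2Y^2+\frac{2}{1-\alpha}X\|v\|$, which implies the assertion. □

Write $Q_A=D_A^{-1}|A-D_A|^T$, so that $D_A^{1/2}Q_AD_A^{-1/2}=P_A^T$.

**Lemma 2.** *Let $(A,B)\in\mathcal C(\alpha,\beta,\chi)$, and let $s,t\ge1$ satisfy (7). For each $v\ge0$ there is a vector $u\ge v$ with*
$$sQ_Au\le u,\qquad tQ_Bu\le u,\qquad\|u\|_A\le K'\|v\|_A,$$
*where $K'$ depends only on $\alpha,\beta,\chi,s,t$.*

**Proof.** The sequence
$$y^{(0)}=0,\qquad y^{(m+1)}=v+\max\{sQ_Ay^{(m)},\,tQ_By^{(m)}\}$$
is nondecreasing. Fix $y=y^{(m)}$. Let $S$ be the set of indices where the first term attains the maximum, and let $T$ be its complement. Then $y\le v+sQ_Ay$ on $S$, and $y\le v+tQ_By$ on $T$.

Apply Lemma 1 to $sP_A$, $D_A^{1/2}y$, $D_A^{1/2}v$, and then to $tP_B$, $D_B^{1/2}y$, $D_B^{1/2}v$ with $S$ and $T$ interchanged. With $c_0=2/(1-\max\{s\alpha,t\beta\})$, we get
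$$\|y_S\|_A\le\eta_Ag(s\alpha)\|y_T\|_A+c_0\|v\|_A, \tag{9}$$
$$\|y_T\|_B\le\eta_Bg(t\beta)\|y_S\|_B+c_0\|v\|_B.$$
By the definition of $\kappa$, the last inequality gives
$$\|y_T\|_A\le\sqrt\kappa\,\big(\eta_Bg(t\beta)\|y_S\|_A+c_0\|v\|_A\big). \tag{10}$$
The product of the coefficient of $\|y_T\|_A$ in (9) and that of $\|y_S\|_A$ in (10) is at most $\chi g(s\alpha)g(t\beta)<1$. Also, $\eta_A$, $\eta_B$ and $\sqrt\kappa$ are at most $\chi$. Substituting (10) into (9) therefore yields $\|y\|_A\le K'\|v\|_A$, with $K'$ as stated. Hence the sequence converges, and its limit $u$ has the required properties. □

**Proof of Theorem 2.** An admissible $\lambda$ exists by continuity. Let $h^{(k)}=x^{(k)}-\tilde x^{(k)}$ be the difference of two MJ sequences. There is a diagonal matrix $0\le\Theta_k\le I$ with $x_+^{(k)}-\tilde x_+^{(k)}=\Theta_kh^{(k)}$. By (2),
$$Mh^{(k+1)}=\big[(M-2A)\Theta_k+(M-2B\Omega)(I-\Theta_k)\big]h^{(k)}, \tag{11}$$
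where $M=\mathrm{diag}(m_j)$ and $m_j=a_{jj}+b_{jj}\omega_{jj}$. Put $\mu_j=\min\{a_{jj},b_{jj}\omega_{jj}\}$. Condition (6) gives
$$a_{jj}\le s\mu_j,\qquad b_{jj}\omega_{jj}\le t\mu_j,\qquad m_j\le(1+\max\{s,t\})\mu_j.$$
Given $v\ge0$, take $u$ from Lemma 2 with $s/\lambda$ and $t/\lambda$ in place of $s$ and $t$. Then
$$\sum_{i\ne j}u_i|a_{ij}|\le\lambda\mu_ju_j,\qquad\sum_{i\ne j}u_i|b_{ij}|\omega_{jj}\le\lambda\mu_ju_j. \tag{12}$$
The $j$th diagonal entries of $M-2A$ and $M-2B\Omega$ both have modulus $m_j-2\mu_j$. Consequently, the $j$th entries of $u^T|M-2A|$ and $u^T|M-2B\Omega|$ are at most
$$\big(m_j-2(1-\lambda)\mu_j\big)u_j\le\nu m_ju_j.$$
Together with (11), this proves $u^TM|h^{(k)}|\le\nu^ku^TM|h^{(0)}|$ for all $k$.

Now fix $k$ and choose $v=|h^{(k)}|$. Since $u\ge v$ and $D_A\le M\le(1+t)D_A$,
$$\|h^{(k)}\|_A^2\le u^TM|h^{(k)}|\le(1+t)\nu^k\|u\|_A\|h^{(0)}\|_A\le(1+t)K'\nu^k\|h^{(k)}\|_A\|h^{(0)}\|_A.$$
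Thus some power of the iteration map is a contraction, and the map has a unique fixed point $x^*$. Taking $\tilde x^{(0)}=x^*$ gives (8). □

Unlike Theorem 1, Theorem 2 makes no comparison between the off-diagonal entries of $A$ and $B$. For diagonal $B$ we may let $\beta\to0$, and (7) becomes $s\alpha<1$. If $A$ is symmetric and irreducible and $\alpha=\rho(H_A)$, this recovers the lower bound in (4) for the Jacobi splitting, with $De$ the Perron vector of $Q_A$.

Next we show that neither (7) nor the factor at $\Omega=D_AD_B^{-1}$ can be improved.

**Theorem 3.** *Let $0<\alpha,\beta<1$ and $\chi,s,t\ge1$. In each case below, $\mathcal C(\alpha,\beta,\chi)$ contains a pair of symmetric $4\times4$ matrices with the stated property.*

*(a) If $\chi g(\alpha)g(\beta)\ge1$, then (1) has infinitely many solutions for some $q$.*

*(b) If $\chi g(s\alpha)g(t\beta)\ge1$, then the MJ method has a nonconstant orbit of period two for some $q$ and some diagonal $\Omega$ satisfying (6).*

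*(c) If $\chi g(\alpha)g(\beta)<1$, let $\lambda_*\in(0,1)$ be the root of $\chi g(\alpha/\lambda)g(\beta/\lambda)=1$. For $\Omega=D_AD_B^{-1}$ and suitable $q$ and $x^{(0)}\ne x^*$, the MJ error equals $\lambda_*^k(x^{(0)}-x^*)$.*

*In particular, in case (c), $\lambda_*$ is the exact worst-case asymptotic convergence factor over the class for $\Omega=D_AD_B^{-1}$.*

**Proof.** Suppose that $\alpha',\beta'\in(0,1)$ satisfy $\chi g(\alpha')g(\beta')=1$. Put
$$a=\max\{0,2\alpha'-1\},\quad b=\sqrt{\alpha'(\alpha'-a)},\quad c=\max\{0,2\beta'-1\},\quad d=\sqrt{\beta'(\beta'-c)}. \tag{13}$$
Then $b/(1-a)=g(\alpha')$ and $d/(1-c)=g(\beta')$, so $\chi bd=(1-a)(1-c)$. With $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, define
$$E=\begin{pmatrix}aJ&bI\\bI&0\end{pmatrix},\quad F=\begin{pmatrix}0&\chi dI\\\chi dI&cJ\end{pmatrix},\quad G=\begin{pmatrix}aJ&\chi dI\\bI&cJ\end{pmatrix},\quad\Sigma=\mathrm{diag}(\chi^2,\chi^2,1,1).$$
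The Perron root of $E$ is the positive root of $x^2-ax-b^2$, namely $\alpha'$. Likewise $\rho(\Sigma^{-1/2}F\Sigma^{-1/2})=\beta'$. Moreover, $Gh=h$ for $h=(1-c,1-c,b,b)^T$.

In each case we take $x^*=(1,1,-1,-1)^T$ and $q=Ax^*_+-B\Omega x^*_-$. Near $x^*$, one step of (2) multiplies the error by $I-2M^{-1}C$, where $C$ consists of the first two columns of $A$ and the last two columns of $B\Omega$.

For (a), choose $\alpha'\le\alpha$ and $\beta'\le\beta$ as above, which is possible by continuity, and put $\lambda=1$. For (c), put $\lambda=\lambda_*$, $\alpha'=\alpha/\lambda$ and $\beta'=\beta/\lambda$. In both cases let
$$A=I-\lambda E,\qquad B=\Sigma-\lambda F,\qquad\Omega=\Sigma^{-1}.$$
This pair belongs to $\mathcal C(\alpha,\beta,\chi)$, and $I-2M^{-1}C=\lambda G$. For small $|\varepsilon|$, the initial vector $x^*+\varepsilon h$ therefore gives $x^{(k)}=x^*+\varepsilon\lambda^kh$. This proves (a) and (c). The final assertion follows from (8), in which $\nu=\lambda$ when $s=t=1$.

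For (b), choose $\alpha'\le s\alpha$ and $\beta'\le t\beta$, and let
$$A=I+E/s,\qquad B=\Sigma+F/t,\qquad\Omega=\Sigma^{-1}\mathrm{diag}(1/s,1/s,t,t).$$
The pair again belongs to the class, (6) holds, and
$$M-C=(I-G)\,\mathrm{diag}(1/s,1/s,1,1).$$
Hence $h'=\mathrm{diag}(s,s,1,1)h$ satisfies $(I-2M^{-1}C)h'=-h'$. For small $\varepsilon>0$, the iteration interchanges $x^*+\varepsilon h'$ and $x^*-\varepsilon h'$. □

Taking $\alpha=\beta$ and $\chi=1$ gives the following corollary.

**Corollary 1.** *Let $A,B$ be symmetric matrices with proportional positive diagonals, and suppose that $\rho(|I-D_A^{-1}A|)$ and $\rho(|I-D_B^{-1}B|)$ are at most $\alpha$, where $0<\alpha<4/5$. Then (1) is uniquely solvable for every $q$, and the MJ method converges globally whenever*
$$\frac{5\alpha}4<\frac{b_{jj}\omega_{jj}}{a_{jj}}<\frac4{5\alpha},\qquad j=1,\dots,n.$$
*For $\Omega=D_AD_B^{-1}$, the worst-case asymptotic factor over these pairs is $5\alpha/4$.*

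**Remark 1.** Theorem 2 does not extend to all H-compatible splittings. Take $A=I+J/2$, $B=I-J/2$, $\Omega=I$, $M_A=I$ and $M_B=B$. Then (7) holds with $\alpha=\beta=1/2$ and $\chi=s=t=1$. However, $M-A=I-J$ is singular, so there are orbits of period two near any positive fixed point.

## 3. Complexity on the Two Sides of the Threshold

Beyond the curve $\chi g(\alpha)g(\beta)=1$, the problem itself becomes hard, whatever method is used.

**Theorem 4.** *Fix rational numbers $0<\alpha,\beta<1$ and $\chi\ge1$, and consider (1) with rational data and $(A,B)\in\mathcal C(\alpha,\beta,\chi)$.*

*(a) If $\chi g(\alpha)g(\beta)<1$, the exact solution can be computed in polynomial time.*

*(b) If $\chi g(\alpha)g(\beta)>1$, deciding whether a solution exists is NP-complete, even for symmetric $A$ and $B$. When $\chi=1$, both diagonals can also be required to equal $I$.*

For (b), we build a small HLCP that can act as either a Boolean variable or an inequality. Suppose that $\chi g(\alpha)g(\beta)>1$. There are rational $a,b,c,d\in(0,1)$ with
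$$b^2<\alpha(\alpha-a),\qquad d^2<\beta(\beta-c),\qquad(1-a)(1-c)<\chi bd<1. \tag{14}$$
To obtain them, start from (13) with $\alpha'=\alpha$ and $\beta'=\beta$, decrease $b,d$ slightly, and then increase $a,c$ slightly. If necessary, decrease $b$ further until $\chi bd$ lies in the stated interval. The inequalities are strict, so rational values can be chosen. Note that $b^2<1-a$ and $d^2<1-c$. Set
$$A_0=\begin{pmatrix}I-aJ&bI\\bI&I\end{pmatrix},\qquad B_0=\begin{pmatrix}\chi^2I&\chi dI\\\chi dI&I-cJ\end{pmatrix}.$$
By (14), $\rho(H_{A_0})<\alpha$ and $\rho(H_{B_0})<\beta$. For $p\in\mathbb R^2$ write $\bar p=(p_1,p_1,p_2,p_2)^T$, and put
$$f_1=\binom{1-a}{b},\quad f_2=\binom b1,\quad f_3=-\binom{\chi^2}{\chi d},\quad f_4=-\binom{\chi d}{1-c},\quad\delta_0=\frac{1-a-b^2}2.$$

**Lemma 3.** *The solutions of HLCP$(A_0,B_0,\bar p)$ are exactly the pairs $(\bar z,\bar w)$ with $z,w\in\mathbb R^2$ and*
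$$z_1f_1+z_2f_2+w_1f_3+w_2f_4=p,\qquad z,w\ge0,\qquad z^Tw=0. \tag{15}$$
*Moreover, the following statements hold.*

*(i) Every solution satisfies $w_1\le K_0\|p\|_1$, with $K_0>0$ independent of $p$.*

*(ii) For $p=f_2+f_3$, the set of values taken by $w_1$ is exactly $\{0,1\}$.*

*(iii) For $p=f_1+(\delta,0)^T$ with $|\delta|\le\delta_0$, a solution exists if and only if $\delta\le0$, and every solution has $w_1=0$.*

**Proof.** Let $(x_+,x_-)$, with $x\in\mathbb R^4$, solve the HLCP. Subtract its second equation from its first, and its fourth from its third. As in (11), this gives a homogeneous $2\times2$ system for $(x_1-x_2,x_3-x_4)^T$. Its first column is a convex combination of $(1+a,b)^T$ and $(\chi^2,\chi d)^T$. Its second column is a convex combination of $(b,1)^T$ and $(\chi d,1+c)^T$. Its determinant is therefore a convex combination of
$$1+a-b^2,\qquad(1+a)(1+c)-\chi bd,\qquad\chi^2-\chi bd,\qquad\chi^2(1+c-d^2),$$
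all of which are positive. Hence $x_1=x_2$ and $x_3=x_4$, and the HLCP reduces to (15).

Let $\ell(p)=(1-a)p_2-bp_1$ and $\Delta=\chi bd-(1-a)(1-c)>0$. Then
$$\ell(f_1)=0,\quad\ell(f_2)=2\delta_0>0,\quad\ell(f_3)=\chi\big(\chi b-(1-a)d\big)>0,\quad\ell(f_4)=\Delta>0,$$
where the third relation uses $\chi bd>(1-a)(1-c)>(1-a)d^2$.

(i) For small $\zeta>0$, the functional $\ell(p)+\zeta p_2$ is positive on all four vectors $f_i$. Apply it to (15).

(ii) Clearly $z_2=w_1=1$, $z_1=w_2=0$ is a solution. Consider any solution with $w_1>0$, so that $z_1=0$. Applying the functional $\chi p_2-dp_1$ to (15) gives
$$(\chi-bd)z_2-\chi(1-c-d^2)w_2=\chi-bd>0.$$
Thus $z_2>0$, and it follows that $w_2=0$, $z_2=1$ and $w_1=1$. A solution with $w_1=z_2=0$ is given by
$$w_2=\frac{\ell(f_2+f_3)}\Delta,\qquad z_1=\frac{\chi d-(1-c)b+\chi^2(1-c-d^2)}\Delta.$$
Here $w_2>0$, and $z_1>0$ because $\chi bd>(1-a)(1-c)>b^2(1-c)$.

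(iii) We have $\ell(p)=-b\delta$. Hence any solution forces $\delta\le0$ and $z_2\le b|\delta|/(2\delta_0)\le b/2$. The second equation of (15) then gives $bz_1\ge b-z_2>0$, so $w_1=0$. Conversely, for $\delta\le0$, take $w=0$, $z_2=-b\delta/(2\delta_0)$ and $z_1=1-z_2/b$. □

**Proof of Theorem 4.** (a) Take $\Omega=D_AD_B^{-1}$. By (12) with $v=e$, any matrix whose $j$th column is the $j$th column of $A$ or of $B\Omega$, for each $j$, becomes strictly column diagonally dominant after a positive row scaling. All such matrices $C$ are therefore nonsingular, and one of them satisfies $Cx^*=q$. By Cramer's rule, the nonzero entries of $|x^*|$ lie in $[2^{-L},2^L]$, with $L$ polynomial in the input length.

By (8), polynomially many MJ steps from $x^{(0)}=0$ give $\|x^{(k)}-x^*\|_\infty<2^{-L}$. The iterates have polynomial bit length, since they obey (8) and their common denominator grows at each step by at most a fixed integer factor of polynomial length. Now take column $j$ from $A$ if $x_j^{(k)}>0$, and from $B\Omega$ otherwise. The resulting matrix satisfies $Cx^*=q$, so one linear system yields $x^*$.

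(b) The problem is in NP: guess the complementary index sets and solve a linear feasibility problem.

For hardness, write an instance of 3-SAT [14] with $m$ variables and $l$ clauses as
$$R\xi\le\gamma,\qquad\xi\in\{0,1\}^m. \tag{16}$$
Here $R\in\{0,\pm1\}^{l\times m}$ has at most three nonzero entries in each row, and $|\gamma_i|\le2$. Let $r=m+l$ and $\varepsilon=\varepsilon_0/r$, where $\varepsilon_0\in(0,1]$ is a sufficiently small rational constant, independent of the instance. With $\iota=(1,1,0,0)^T$, define
$$W=\begin{pmatrix}0&R^T\\R&0\end{pmatrix},\qquad A=I_r\otimes A_0,\qquad B=I_r\otimes B_0+\frac\varepsilon2\,W\otimes\iota\iota^T.$$
These matrices are symmetric, $\kappa=\chi^2$, and their diagonals equal $I$ when $\chi=1$. Since $\rho(|W|)\le r$ and $D_B\ge I$, we have $\rho(H_B)\le\rho(H_{B_0})+\varepsilon_0$. Thus $(A,B)\in\mathcal C(\alpha,\beta,\chi)$ for small $\varepsilon_0$.

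The vector $q$ consists of blocks $\bar p$. In the first $m$ blocks, which represent variables, we take $p=f_2+f_3$. In block $m+i$, which represents clause $i$, we take $p=f_1-(\varepsilon\gamma_i,0)^T$.

Suppose that this HLCP has a solution. Let $y_j\ge0$ be the mean of the first two entries of $w$ in block $j$, and put $Y=\sum_jy_j$. Block $j$ solves the HLCP of Lemma 3 with $p$ replaced by $p+(\varepsilon(Wy)_j,0)^T$, and $y_j$ is the corresponding value of $w_1$ in (15). Let $K_1=2+\max\{\|f_1\|_1,\|f_2+f_3\|_1\}$. Since $|(Wy)_j|\le Y$, summing Lemma 3(i) over all blocks gives
$$Y\le K_0\,(rK_1+\varepsilon_0Y).$$
If $K_0\varepsilon_0\le1/2$, then $Y\le2rK_0K_1$. The perturbation in the block of clause $i$ is $\delta_i=\varepsilon\big((Wy)_{m+i}-\gamma_i\big)$, and hence
$$|\delta_i|\le\varepsilon_0(2K_0K_1+2)\le\delta_0$$
for small $\varepsilon_0$. Lemma 3(iii) shows that $\delta_i\le0$ and $y_{m+i}=0$ for every $i$. Consequently, $(Wy)_j=0$ in all variable blocks. By Lemma 3(ii), $\xi=(y_1,\dots,y_m)^T$ is binary, and the inequalities $\delta_i\le0$ are exactly (16).

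Conversely, let $\xi$ satisfy (16). In variable block $j$, choose a solution from Lemma 3(ii) with $w_1=\xi_j$. If $5\varepsilon_0\le\delta_0$, then $\delta_i=\varepsilon(R\xi-\gamma)_i\in[-\delta_0,0]$. Lemma 3(iii) supplies a solution with $w_1=0$ in each clause block, so the variable blocks are not perturbed. Together these blocks solve the HLCP. The construction takes polynomial time, which completes the proof. □

## 4. Examples

We apply the results to two families of pairs. All bounds below are obtained analytically.

**Example 1** ([7]). Let $S=\mathrm{tridiag}(-1,4,-1)\in\mathbb R^{m\times m}$ with $m\ge2$, and let
$$A=\mathrm{blktridiag}(-I,S,-I)+4I,\qquad B=I\otimes S.$$
Here (3) forces $\Omega\le I$, so Theorem 1 does not cover the values $\Omega=1.2I$, $1.5I$ and $2I$ used in [7].

The pair belongs to $\mathcal C(\frac12,\frac12,1)$, and $D_AD_B^{-1}=2I$. Since $g(1/2)=1/2$ and $g(16/17)=2$, Theorem 2 with $t=1$ or $s=1$ proves that the MJ method converges if
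$$\tfrac{17}{16}<\omega_{jj}\le2\ \text{ for all }j,\qquad\text{or}\qquad2\le\omega_{jj}<\tfrac{64}{17}\ \text{ for all }j.$$
The first range contains all three values. These three can also be justified by checking (5) directly. In the next example, that is impossible.

**Example 2.** Let $T=m^{-1/2}\left(\begin{smallmatrix}0&e^T\\e&0\end{smallmatrix}\right)$ with $e\in\mathbb R^m$, so that $\rho(T)=1$, and let
$$A=I-\alpha\,T\otimes I,\qquad B=I-\alpha\,I\otimes T.$$
The off-diagonal supports are disjoint, so (3) fails for every $\Omega$. Neither matrix is column diagonally dominant once $\alpha\sqrt m>1$.

Condition (5) would make $\langle M\rangle-|N|-|B\Omega-A|$ a nonsingular M-matrix. However,
$$\langle M\rangle-|N|-|B\Omega-A|\le\langle A+B\Omega\rangle-|B\Omega-A|\le2\big(I-\alpha\,T\otimes I-\alpha\,I\otimes T\big)\min\{I,\Omega\}.$$
The last matrix has nonpositive off-diagonal entries, so it would also be a nonsingular M-matrix [5]. This requires $2\alpha<1$. Thus, for $\alpha\ge1/2$, condition (5) fails for every splitting and every $\Omega$.

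Corollary 1 applies for all $\alpha<4/5$. For $\alpha=3/4$, the MJ method converges whenever $15/16<\omega_{jj}<16/15$ for all $j$. At $\Omega=I$, estimate (8) holds for every $\nu\in(15/16,1)$, with a constant independent of $m$.

## 5. Conclusions

For the class $\mathcal C(\alpha,\beta,\chi)$, the inequality $\chi g(s\alpha)g(t\beta)<1$ is necessary and sufficient for the MJ method to converge for all pairs, right-hand sides, initial vectors and diagonal parameters in (6). No sign or domination hypothesis is needed. With $s=t=1$, the same inequality characterizes unique solvability throughout the class and yields a polynomial-time algorithm, while the reverse strict inequality makes solvability NP-complete. For symmetric matrices with proportional diagonals and a common bound on the two radii, the transition occurs at $4/5$.

We have not determined the complexity exactly on the boundary, the best range when $\Omega$ is restricted to scalar multiples of $D_AD_B^{-1}$, or the corresponding threshold for the Gauss–Seidel splitting.
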